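# A Short Proof of Kelley's Acceleration Theorem for Singular Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kelley's theorem on the superlinear convergence of a modified Shamanskii iteration. The setting is his: a regular singular root of any order in a Banach space, with the initial iterate in a small, narrow cone. One estimate, based on Euler's identity, covers both the Newton step and the chord step. A further Taylor term enlarges the admissible range of q-orders.

## 1. Introduction

Let $F$ be a smooth map of a Banach space $E$ into itself, with $F(x^*)=0$. Newton's method and its frozen-derivative variants are built from the step

$$s(x,w)=-F'(x)^{-1}F(w). \tag{1.1}$$

A cycle of Shamanskii's method [10] takes $m\ge1$ such steps with a single derivative:

$$S_0(x)=x,\qquad S_{j+1}(x)=S_j(x)+s(x,S_j(x)),\qquad x_{n+1}=S_m(x_n). \tag{1.2}$$

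Thus $S_1$ is the Newton map. When $F'(x^*)$ is invertible, (1.2) converges locally with q-order $m+1$.

The scalar function $f(x)=x^{k+1}$ shows what happens at a singular root. For this function $s(x,tx)=-t^{k+1}x/(k+1)$, so $S_m(x)=t_mx$, where

$$t_0=1,\qquad t_{j+1}=t_j-\frac{t_j^{k+1}}{k+1}. \tag{1.3}$$

Convergence is only linear. Put

$$\lambda=\frac{k}{k+1},\qquad \gamma=\frac{(k+1)^{k+1}}{k^k},\qquad\text{so that}\qquad \gamma\lambda^{k+1}=k. \tag{1.4}$$

The Newton iterate is $\lambda x$, and the next step is $-(\lambda/\gamma)x$. If that step is multiplied by $\gamma$, it lands on the root.

In several variables the lengthened step may land at a point where $F'$ is singular. Kelley and Suresh [8] dealt with this difficulty for Newton's method by adding a small correction to the lengthened step. They obtained every q-order $1+\alpha$, $0<\alpha<1$, with two derivative evaluations per iteration. Kelley [7] showed that one evaluation suffices for smaller $\alpha$. Our aim is a simpler proof of that result.

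We use the hypotheses of [7]. The null space $N\ne\{0\}$ of $F'(x^*)$ is finite-dimensional, and $E=N\oplus X$, where $X$ is the range of $F'(x^*)$. The associated projections are $P_N$ and $P_X$. The singularity is *regular of order* $k\ge1$ in the following sense.

**(R)** $F$ is $C^{k+2}$ near $x^*$, and $P_NF^{(j)}(x^*)=0$ for $1\le j\le k$. For some $\phi_0\in N$, the map $H=P_NF^{(k+1)}(x^*)(\phi_0^k,\cdot)$ is invertible on $N$.

In [7] one more derivative is assumed. Let $P_0=P_0P_N$ be a projection onto the span of $\phi_0$. With $\tilde x=x-x^*$, define the cones

$$W(\rho,\theta,\eta)=\{x:\ 0<\|\tilde x\|\le\rho,\ \ \|P_X\tilde x\|\le\theta\|P_N\tilde x\|,\ \ \|(P_N-P_0)\tilde x\|\le\eta\|P_N\tilde x\|\}.$$

Throughout, $\hat W=W(\hat\rho,\hat\theta,\hat\eta)$ is any prescribed cone with positive parameters. In particular it may be the one used in [7].

The first result describes the unmodified method. It is Theorem 1.3 of [7]. We do not need it for the acceleration theorem, but it follows at once from the same lemmas.

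**Theorem 1.1 (Kelley).** *Let* (R) *hold and fix $m\ge1$. If $\rho,\theta,\eta$ are small enough and $x_0\in W(\rho,\theta,\eta)$, then the iterates* (1.2) *exist, lie in $\hat W$, and converge to $x^*$, with $\|\tilde x_{n+1}\|/\|\tilde x_n\|\to t_m$.*

The main result is Theorem 1.4 of [7].

**Theorem 1.2 (Kelley).** *Let* (R) *hold, let $C\ne0$, and suppose that*

$$0<\alpha<\frac{\sqrt5-1}{2}\quad\text{if }k=1,\qquad 0<\alpha<\sqrt2-1\quad\text{if }k>1. \tag{1.5}$$

*Given $x_{-1}$, set $x_0=S_1(x_{-1})$ and, for $n\ge0$,*

$$y_n=S_1(x_n),\qquad s_n=s(x_n,y_n),\qquad x_{n+1}=y_n+\bigl(\gamma-C\|s_n\|^\alpha\bigr)s_n. \tag{1.6}$$

*If $\rho,\theta,\eta$ are small enough and $x_{-1}\in W(\rho,\theta,\eta)$, then the iterates $x_n$ exist, lie in $\hat W$, and converge to $x^*$. Moreover, $\|\tilde x_{n+1}\|\le K\|\tilde x_n\|^{1+\alpha}$ for some constant $K$ and all $n\ge0$.*

The proof in [7] has three ingredients:

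- a convergence theorem for Newton's method, with a refined error expansion, quoted from earlier papers;
- the Schur complement formula for $F'(x)^{-1}$, used as in Decker, Keller and Kelley [2] to expand the step block by block;
- coupled recurrences for the three parameters of the cone.

We use none of these. We never expand the inverse. Instead we substitute the step of the scalar model into the linear equation and observe that, by Euler's identity, the residual is small. A norm bound on the inverse then suffices. The Newton step is the case $t=1$ of this computation, so it needs no separate theory. The difference between $k=1$ and $k>1$ reduces to the vanishing of one scalar coefficient, and one invariant set replaces the recurrences.

Two ideas are retained from [7], [8]. The correction term should dominate the new error, and one should propagate a bound of the form $\|P_X\tilde x\|\le\|\tilde x\|^{1+\sigma}$. Our bound on the inverse is a weak form of known estimates, for which see [2] and Griewank [3], [4]. We prove it by the familiar device of scaling the equations.

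We know of no proof of Theorem 1.2 other than the original one. Mannel [9] obtains a larger set of initial iterates for $k=1$ by invoking the theorem. The work on singular roots in [1], [5], [6] concerns other iterations.

One additional estimate gives the following extension, which we have not found in the literature.

**Theorem 1.3.** *Theorem 1.2 remains true when* (1.5) *is replaced by*

$$0<\alpha<\sqrt3-1\quad\text{if }k=1,\qquad 0<\alpha<\frac{\sqrt{17}-3}{2}\quad\text{if }k>1. \tag{1.7}$$

The upper limits rise from about $.618$ and $.414$ to about $.732$ and $.562$. For $k>1$, (1.5) keeps the order $(1+\alpha)^2$ obtained from two derivative evaluations below $2$, whereas (1.7) allows $2.4$. We do not claim that (1.7) is optimal.

Section 2 contains the proofs. Section 3 gives an example in which every step can be computed exactly.

## 2. Analysis of the Step

Take $x^*=0$ and $\|\phi_0\|=1$. Write

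$$L=F'(0),\qquad B=F''(0),\qquad h(w)=\frac{P_NF^{(k+1)}(0)(w^{k+1})}{(k+1)!}.$$

The operator $L$ vanishes on $N$ and is an isomorphism of $X$, so $\|Lv\|$ and $\|P_Xv\|$ are comparable. Euler's identity reads $h'(w)w=(k+1)h(w)$. Taylor's theorem and (R) give

$$F(w)=Lw+\tfrac12B(w,w)+O(\|w\|^3),\qquad F'(w)=L+B(w,\cdot)+O(\|w\|^2), \tag{2.1}$$

$$P_NF(w)=h(w)+O(\|w\|^{k+2}),\qquad P_NF'(w)=h'(w)+O(\|w\|^{k+1}). \tag{2.2}$$

For $x\neq0$ put

$$r=\|x\|,\qquad d(x)=\|x-P_0x\|/r,\qquad \varepsilon=\|P_Xx\|+r^2,\qquad J=F'(x).$$

All estimates below are for $r$ and $d(x)$ sufficiently small, with constants independent of $x$. The symbol $\asymp$ means that each side is bounded by a constant times the other.

On $W(\rho,\theta,\eta)$ we have $r\le\rho$ and $d(x)\le(\theta+\eta)\|P_N\|$. Conversely, $P_Xx$ and $(P_N-P_0)x$ are $O(r\,d(x))$, since both operators annihilate $P_0x$. Hence $\hat W$ contains every $x$ with $r$ and $d(x)$ small enough, and $\varepsilon/r=O(d(x)+r)$.

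If $\|e\|<r$, the unit vectors along $x$ and $x+e$ differ by at most $2\|e\|/r$. So for every scalar $\mu\ne0$,

$$d\bigl(\mu(x+e)\bigr)\le d(x)+2\|I-P_0\|\,\|e\|/r. \tag{2.3}$$

**Lemma 2.1.** *$J$ is invertible, and $J^{-1}g=O(\|g\|+r^{-k}\|P_Ng\|)$ for all $g\in E$.*

*Proof.* Write $P_0x=a\phi_0$. As $r$ and $d(x)$ tend to zero, $|a|/r\to1$ and $x/a\to\phi_0$. By (2.1) and (2.2),

$$(P_X+a^{-k}P_N)J=L+h'(x/a)+O(r)\longrightarrow L+h'(\phi_0)$$

in operator norm. The limit is triangular on $X\oplus N$, with invertible diagonal blocks $L|_X$ and $H/k!$. The left side therefore has a uniformly bounded inverse, which proves the lemma. ∎

The next lemma says that the step behaves as it does in the scalar model.

**Lemma 2.2.** *Fix $t\in(0,1]$. If $w=tx+O(\varepsilon)$ and $s=s(x,w)$, then*

$$s=-\frac{t^{k+1}}{k+1}\,x+O(\varepsilon),\qquad P_X(w+s)=\begin{cases}O(r\varepsilon)&\text{if }k=1,\\ O(r^2)&\text{for every }k.\end{cases} \tag{2.4}$$

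*Proof.* Let $c=t^{k+1}/(k+1)$ and $g=F(w)-cJx$, so that $s+cx=-J^{-1}g$. Since $Lx$, $Lw$ and $r^2$ are $O(\varepsilon)$, (2.1) gives $g=O(\varepsilon)$. By Euler's identity $c\,h'(x)x=h(tx)$, so (2.2) gives

$$P_Ng=h(w)-h(tx)+O(r^{k+2})=O(r^k\varepsilon).$$

Lemma 2.1 now yields the first assertion.

For the second, insert (2.1) in the equation $F(w)+Js=0$:

$$L(w+s)=-\tfrac12B(w,w)-B(x,s)+O(r^3)=\bigl(c-\tfrac12t^2\bigr)B(x,x)+O(r\varepsilon). \tag{2.5}$$

The right side is always $O(r^2)$, and $c=t^2/2$ when $k=1$. ∎

To pass from one step to the whole sequence, fix $0<\sigma<1$ and $b>0$. For $0<\kappa\le1$ define

$$V_\kappa=\{x\ne0:\ \|P_Xx\|\le\|x\|^{1+\sigma},\ \ d(x)+\|x\|^{b/2}\le\kappa\}.$$

On this set $\varepsilon\le2r^{1+\sigma}$, and $V_\kappa\subset\hat W$ for small $\kappa$. The term $\|x\|^{b/2}$ leaves room for all later changes of direction.

**Lemma 2.3.** *Suppose that, on $V_\kappa$ for some $\kappa$, a map $T$ satisfies*

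$$T(x)=\mu(x)\bigl(x+O(r^{1+b})\bigr),\qquad P_XT(x)=o\bigl(\|T(x)\|^{1+\sigma}\bigr) \tag{2.6}$$

*uniformly as $r\to0$, with scalars $0<|\mu(x)|\le\mu_0<1$. Then for all small $\kappa$, $T$ maps $V_\kappa$ into itself, and every orbit in $V_\kappa$ tends to $0$.*

*Proof.* Fix $\nu\in(\mu_0,1)$. For small $\kappa$ and $x\in V_\kappa$, (2.6) gives $0<\|T(x)\|\le\nu r$ and $\|P_XT(x)\|\le\|T(x)\|^{1+\sigma}$. By (2.3),

$$d(T(x))+\|T(x)\|^{b/2}\le d(x)+O(r^b)+\nu^{b/2}r^{b/2}\le d(x)+r^{b/2}\le\kappa.\qquad∎$$

One unmodified cycle brings the iteration into $V_\kappa$. Indeed, applying Lemma 2.2 with $t=t_0,\dots,t_{m-1}$ in turn gives

$$S_m(x)=t_mx+O(\varepsilon),\qquad P_XS_m(x)=O(r^2),\qquad 0<t_m<1. \tag{2.7}$$

Hence $\|S_m(x)\|\asymp r$, and $d(S_m(x))=O(d(x)+r)$ by (2.3). Since $\sigma<1$, it follows that for fixed $m\ge1$ and $\kappa$,

$$S_m\bigl(W(\rho,\theta,\eta)\bigr)\subset V_\kappa\quad\text{if }\rho,\theta,\eta\text{ are small enough.} \tag{2.8}$$

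*Proof of Theorem 1.1.* Take $\sigma=b=\frac12$. By (2.7), $T=S_m$ satisfies (2.6) with $\mu=t_m$. Convergence within $\hat W$ follows from Lemma 2.3 and (2.8), and the rate from (2.6). ∎

*Proof of Theorem 1.2.* Choose $\sigma\in(\alpha,1)$ so that

$$(1+\alpha)(1+\sigma)<q,\qquad\text{where}\quad q=\begin{cases}2+\sigma&\text{if }k=1,\\ 2&\text{if }k>1.\end{cases} \tag{2.9}$$

This is possible because at $\sigma=\alpha$ the inequality is exactly (1.5). Put $b=\sigma-\alpha$.

For $x\in V_\kappa$ let $y=S_1(x)$ and $s=s(x,y)$. The iteration (1.6) is given by the map $T(x)=y+(\gamma-C\|s\|^\alpha)s$. Lemma 2.2, with $t=1$ and then with $t=\lambda$, gives

$$y=\lambda x+O(r^{1+\sigma}),\qquad s=-\frac\lambda\gamma\,x+O(r^{1+\sigma}),\qquad P_Xy,\ P_Xs=O(r^q). \tag{2.10}$$

Set $\mu=C\|s\|^\alpha\lambda/\gamma$, so that $|\mu|\asymp r^\alpha$. The leading terms of $y+\gamma s$ cancel, and therefore

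$$T(x)=\mu x+O(r^{1+\sigma})=\mu\bigl(x+O(r^{1+b})\bigr). \tag{2.11}$$

In particular $\|T(x)\|\asymp r^{1+\alpha}$. By (2.9) and (2.10),

$$P_XT(x)=O(r^q)=o\bigl(\|T(x)\|^{1+\sigma}\bigr).$$

Thus Lemma 2.3 applies. Fix $\kappa$ so small that its conclusion holds and $V_\kappa\subset\hat W$. By (2.8) with $m=1$, we have $x_0\in V_\kappa$ when $\rho,\theta,\eta$ are small. All the $x_n$, $n\ge0$, then lie in $V_\kappa$ and tend to $0$, with $\|x_{n+1}\|\asymp\|x_n\|^{1+\alpha}$. ∎

This completes the proof of the main theorem. The extension rests on a second cancellation: the errors of order $\varepsilon$ in $y$ and $\gamma s$ also cancel.

*Proof of Theorem 1.3.* At $\sigma=\alpha/2$, inequality (2.9) becomes $\alpha^2+2\alpha<2$ if $k=1$, and $\alpha^2+3\alpha<2$ if $k>1$. This is (1.7). So we may choose $\sigma$ satisfying (2.9) with $\alpha/2<\sigma<\min(\alpha,\frac12)$. Put $b=2\sigma-\alpha$, so that $0<b<\sigma$.

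The preceding proof used $\sigma>\alpha$ only in (2.11). It is therefore enough to show that $T(x)=\mu(x+O(r^{1+b}))$ with the new $b$.

Let $e=y-\lambda x=O(\varepsilon)$ and $z=y+\gamma s$. From $Jy=Jx-F(x)$, (2.2) and Euler's identity,

$$h'(x)y=kh(x)+O(r^{k+2}).$$

Since $h'(x)(\lambda x)=kh(x)$, this says that $h'(x)e=O(r^{k+2})$. Expanding $h$ about $\lambda x$ gives

$$h(y)=\lambda^{k+1}h(x)+\lambda^kh'(x)e+O(r^{k-1}\varepsilon^2)=\lambda^{k+1}h(x)+O(r^{k+2}+r^{k-1}\varepsilon^2).$$

Now $Jz=Jy-\gamma F(y)$ and $\gamma\lambda^{k+1}=k$, so

$$P_NJz=h'(x)y-\gamma h(y)+O(r^{k+2})=O(r^{k+2}+r^{k-1}\varepsilon^2).$$

Also $Jz=Lz+O(r^2)=O(r^2)$ by (2.10). Lemma 2.1 then gives $z=O(r^2+\varepsilon^2/r)=O(r^{1+2\sigma})$. Hence

$$T(x)=z-C\|s\|^\alpha s=O(r^{1+2\sigma})+\mu\bigl(x+O(r^{1+\sigma})\bigr)=\mu\bigl(x+O(r^{1+b})\bigr).\qquad∎$$

## 3. An Example

On $\mathbb R^2$ let

$$F(u,v)=(u^{k+1},\ v+u^2).$$

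Here $N$ is the $u$-axis, $X$ is the $v$-axis, and (R) holds with $\phi_0=(1,0)$. Let $x=(u,v)$ with $u\neq0$, and let $w$ have first coordinate $tu$. Solving (1.1) gives

$$w+s(x,w)=\bigl((t-c)u,\ (2c-t^2)u^2\bigr),\qquad c=\frac{t^{k+1}}{k+1}. \tag{3.1}$$

The second coordinate is exactly the leading term of (2.5).

With $t=1$, the Newton iterate has $X$-component $-(k-1)u^2/(k+1)$, even when $v=0$. The two cases in Lemma 2.2 are therefore distinct. The example also shows that the bound $P_X\tilde y_1=O(\theta r^2+r^3)$ for the Newton iterate, stated for all $k$ in [7, (2.4)], can fail under (R) when $k>1$. Kelley's two theorems are unaffected, since Section 2 uses only the bound $O(r^2)$ in that case.

Finally, for $k=2$, (3.1) gives

$$y=\Bigl(\frac{2u}3,\,-\frac{u^2}3\Bigr),\qquad s=\Bigl(-\frac{8u}{81},\,\frac{7u^2}{81}\Bigr),\qquad y+\gamma s=\Bigl(0,\,\frac{u^2}4\Bigr).$$

The last point is not a root, and $F'$ is singular there. With $C=0$ the iteration (1.6) thus breaks down after one step, so the hypothesis $C\ne0$ cannot be dropped.
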